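# AN ALL-OR-NOTHING THEOREM FOR MONOTONE OPTIMAL POLICIES OF CONVEX MARKOV CONTROL PROCESSES WITH ADDITIVE DYNAMICS

Claude

*Autonomous unpublished manuscript*

This paper asks when the optimal policy of a discounted Markov control process $x_{t+1}=x_t+\Delta a_t+\xi_t$ is *robustly* monotone, that is, monotone for every discount factor, every square-integrable i.i.d. noise and every separable convex control cost. The holding cost is one fixed convex $C^2$ function with bounded Hessian, which is nondegenerate and links all the controls. The control directions are pairwise nonparallel and span at least three dimensions.

Under these assumptions a dichotomy is proved. Either the holding cost is submodular along the control directions after changes of sign, and every control is robustly monotone along the direction of every other control; or there is a single model in which no control is monotone along the direction of any other. Thus one robust cross effect forces submodularity of the whole cost.

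For linearly independent controls, all directions in their span are also treated. Robust monotonicity of a control along any direction other than its own forces each Hessian of the cost to be diagonally dominant after scaling, in all rows but at most one. It forces dominance in all rows if the interaction graph has diameter at least three. For quadratic costs with such a graph, the condition is necessary and sufficient.

*Keywords:* Markov control process, total discounted cost, monotone optimal policy, submodularity, diagonal dominance, Schur complement

*AMS Subject Classification:* 90C40, 93E20, 90B05

## 1. INTRODUCTION

Consider the Markov control process (MCP) on $\mathbb R^n$ with dynamics and one-stage cost

$$x_{t+1}=x_t+\Delta a_t+\xi_t,\qquad c(x,a)=L(x+\Delta a)+\sum_{j=1}^m r_j(a_j). \tag{1}$$

The columns $v_1,\dots,v_m$ of $\Delta$ are the *control directions*, $L$ is a convex holding cost, and each $r_j$ is a convex control cost, which may encode constraints. For $\Delta=I$ this is a multiproduct inventory/production system.

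Flores-Hernández and Montes-de-Oca [10] give conditions on the elements of a control model that yield monotone optimal policies. Their static results are formulated for vectors, but their results on MCPs concern the real line, and they note that their conditions are not exhaustive. On the line, convexity makes the optimal policy of (1) monotone whatever the noise and the control cost may be. The question studied here is which holding costs have this robust property in higher dimensions.

The work has two parts. The first concerns cones of positive semidefinite matrices that are closed under Schur complements. In rank at least three, if one off-diagonal entry has constant sign on a connected cone of this kind, then all of them do, and the signs are those of a submodular function.

The second part shows that the matrices of such a cone, built from Hessians of $L$, govern the local behaviour of optimal policies of stationary MCPs with i.i.d. noise. Two theorems follow. Both assume that $L$ is $C^2$ with bounded Hessian, is nondegenerate and links all the controls, and that the $v_j$ are pairwise nonparallel and span at least three dimensions (Assumption 4.1).

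- If *one* control is robustly monotone along the direction of *one* other control, then $L$ is submodular along *all* the control directions, up to signs. When this condition fails, all cross effects lose their monotonicity in the same model (Theorem 4.1).
- For independent controls, robust monotonicity along any other direction in their span requires diagonal dominance. One row may be an exception if the interaction graph has diameter at most two (Theorem 4.2).

The sufficiency of submodularity goes back to Topkis [16]. It underlies the results on controlled networks of Weber and Stidham [18] and Veatch and Wein [17], much of Koole's monograph [13], and the use of $L^\natural$-convexity by Zipkin [19]. The positive halves of the theorems below belong to this tradition and are included for completeness. Special preservation results hold in two dimensions [11, 5]. A rival theory describes substitutable products [12, 15, 6], but its central class, the $M^\natural$-convex functions, is known not to be closed under addition. Theorem 4.1 shows that, under its assumptions, no other class of costs can repair this defect.

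The closest necessity results known to us are static. Milgrom and Shannon [14] vary the constraint set, Athey [1] varies payoffs and distributions, and Chen, Long and Qi [7] characterize the constraint structures that preserve supermodularity. For models with adjustment costs, Dekel, Quah and Sinander [8] assume ordinal complementarity and derive comparative statics from it. Here the holding cost is fixed, no complementarity is assumed, and a single monotonicity relation is the whole hypothesis. Sign-balance conditions are familiar from qualitative comparative statics [2], where the magnitudes of the coefficients are unknown by assumption. In Theorem 4.1 the magnitudes are known, and uncertainty makes them irrelevant. Theorem 4.2 resembles the necessity of diagonal dominance for chaotic relaxation [4].

Section 2 fixes the terminology, and Section 3 contains the results on matrices. Section 4 states the main theorems, which are illustrated in Section 5 and proved in Section 6. Sections 7 and 8 discuss their scope.

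## 2. PRELIMINARIES

### 2.1. Terminology and some results on matrices

A function $U$ on $\mathbb R^n$ is *increasing along* $w$ if $t\mapsto U(x+tw)$ is nondecreasing for every $x$. It is *decreasing along* $w$ if $-U$ is increasing along $w$, and *monotone along* $w$ in either case.

Write $E_k=e_ke_k^{\top}$. For a positive semidefinite $m\times m$ matrix $Q$ and a nonnegative diagonal matrix $D$, put

$$\Phi_D(Q)=(I+QD)^{-1}Q,\qquad S_kQ=Q-\frac{QE_kQ}{Q_{kk}},$$

with $S_kQ=Q$ if $Q_{kk}=0$. The matrix $\Phi_D(Q)$ is symmetric, depends continuously on $(D,Q)$, and satisfies

$$z^\top\Phi_D(Q)z=\min_a\Big\{(z+a)^\top Q(z+a)+\sum_j a_j^2/D_{jj}\Big\},$$

where $a_j=0$ if $D_{jj}=0$. Consequently, for $\Lambda,t>0$,

$$0\preceq\Phi_{\Lambda I}(Q)\preceq\Lambda^{-1}I,\qquad \Phi_{D/t}(tQ)=t\,\Phi_D(Q). \tag{2}$$

Moreover, $\Phi_{tE_k}(Q)$ is a convex combination of $Q$ and $S_kQ$, and it tends to $S_kQ$ as $t\to\infty$.

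A *Riccati cone* is a closed convex cone of positive semidefinite matrices that is invariant under every $S_k$, or equivalently under every $\Phi_{tE_k}$.

For $\sigma\in\{\pm1\}^m$, let $\mathcal C_\sigma$ be the set of positive semidefinite $Q$ with $\sigma_i\sigma_jQ_{ij}\le0$ for all $i\ne j$. For $d\in(0,\infty)^m$, row $i$ of $Q$ is *$d$-dominant* if

$$Q_{ii}d_i\ge\sum_{j\ne i}|Q_{ij}|d_j .$$

Let $\mathcal D_d$ be the set of symmetric matrices all of whose rows are $d$-dominant. The matrices in $\bigcup_d\mathcal D_d$ are called *dominant*. The following facts are classical (see [3] for Schur complements of dominant matrices).

**Lemma 2.1.** $\mathcal C_\sigma$ and $\mathcal D_d$ are Riccati cones. Every element of $\mathcal C_\sigma$ is dominant.

*Proof.* By diagonal congruence, take $\sigma$ and $d$ to be vectors of ones. Invariance of $\mathcal C_\sigma$ is immediate from the formula for $S_k$. For $Q\in\mathcal D_d$ with $Q_{kk}>0$, and $i\neq k$,

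$$\sum_{j\ne i,k}|(S_kQ)_{ij}|\le Q_{ii}-|Q_{ik}|+|Q_{ik}|\frac{Q_{kk}-|Q_{ki}|}{Q_{kk}}=(S_kQ)_{ii}.$$

Finally, by the Perron–Frobenius theorem, each irreducible block of a matrix in $\mathcal C_\sigma$ has a positive eigenvector for its least eigenvalue. These eigenvectors supply the weights. □

### 2.2. Markov control processes

Throughout, $\Delta$ has nonzero columns, and $L:\mathbb R^n\to[0,\infty)$ is convex and $C^2$ with $\|\nabla^2L\|\le M$. Put

$$H(y)=\Delta^\top\nabla^2L(y)\Delta .$$

With $L$ and $\Delta$ fixed, a *model* consists of:

- a discount factor $\alpha\in(0,1)$;
- a common law, with finite second moment, for the independent vectors $\xi_t$;
- convex functions $r_j:\mathbb R\to[0,\infty]$, each finite somewhere and with compact sublevel sets.

Let $V$ be the optimal expected total discounted cost for (1). Define

$$G(y)=L(y)+\alpha\,\mathrm E\,V(y+\xi),\qquad M_\alpha=\frac{M}{1-\alpha}.$$

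**Lemma 2.2.** In every model, $V$ is finite and convex, is the limit of value iteration started at zero, and satisfies

$$V(x)=\min_a\Big\{\sum_jr_j(a_j)+G(x+\Delta a)\Big\}. \tag{3}$$

A stationary policy is optimal if and only if it attains this minimum. The functions $V$ and $G$ have $M_\alpha$-Lipschitz gradients. Put $\pi(x)=-\Delta^\top\nabla V(x)$. Every minimizer $a$ in (3) satisfies

$$\nabla V(x)=\nabla G(x+\Delta a),\qquad \pi_j(x)\in\partial r_j(a_j). \tag{4}$$

*Proof.* The cost is nonnegative, lower semicontinuous, and inf-compact in $a$ uniformly in $x$. The transition law is weakly continuous. Under these conditions, convergence of value iteration, the optimality equation and the characterization of optimal policies hold by [9, Theorem 2]. A constant admissible action has finite cost, because $L$ grows at most quadratically.

Convexity and the inequality $U(x+h)+U(x-h)-2U(x)\le M_\alpha|h|^2$ pass from each value iterate to the next, since $M+\alpha M_\alpha=M_\alpha$. They also pass to the limit, which gives the Lipschitz gradients. The relations (4) are the envelope identity and the first-order condition. □

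The numbers $\pi_j(x)$ will be called *prices*. *The optimal policy* $f$ is the one that selects the minimizer of least norm in (3).

Let $\varphi_j:\mathbb R\to\mathbb R$ be bounded, nondecreasing, continuous and piecewise linear with finitely many pieces. Set

$$r_j(a)=\sup_p\Big\{ap-\int_0^p\varphi_j\Big\}.$$

This is an admissible control cost, finite exactly on the compact range of $\varphi_j$. Also, $p\in\partial r_j(a)$ if and only if $a=\varphi_j(p)$. A model with such *response functions* $\varphi=(\varphi_1,\dots,\varphi_m)$ and finitely supported noise is called *simple*.

By (4), a simple model has a unique stationary optimal policy, and

$$f(x)=\varphi(\pi(x)),\qquad \nabla V(x)=\sum_{t\ge0}\alpha^t\,\mathrm E\,\nabla L(y_t), \tag{5}$$

where $y_t=x_t+\Delta f(x_t)$ along the optimal trajectory from $x$. The series results from iterating (4), as the states grow at most linearly in $t$.

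**Lemma 2.3.** Among simple models with the same discount factor and noise, and with uniformly bounded response functions, $\nabla V$ is a uniformly continuous function of $\varphi$. Here $\varphi$ carries the supremum norm, and $\nabla V$ the supremum norm on any fixed compact set.

*Proof.* Suppose $\|\varphi-\varphi'\|_\infty\le\eta$. Let $p_t$ be the price vectors along the optimal trajectory of the first model, and use the actions $\varphi'(p_t)$ in the second. For each real $p$,

$$r_j'(\varphi_j'(p))-r_j(\varphi_j(p))=p\big(\varphi_j'(p)-\varphi_j(p)\big)-\int_0^p(\varphi_j'-\varphi_j),$$

where primes refer to the second model. This has modulus at most $2\eta|p|$.

The two trajectories differ by $O(\eta(t+1))$. By (5), the prices and the relevant gradients of $L$ are $O(1+|x|+t)$. Summing, and exchanging the models, gives $|V(x)-V'(x)|\le C\eta(1+|x|)$. Since both gradients are $M_\alpha$-Lipschitz, they differ by $O(\sqrt\eta)$ on compact sets. □

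## 3. SIGNS AND DOMINANCE IN RICCATI CONES

For a Riccati cone $\mathcal K$ and $i\ne j$, let

$$\Sigma_{ij}=\{s\in\{\pm1\}: -sQ_{ij}>0\text{ for some }Q\in\mathcal K\}.$$

The cone is *connected* if the graph of pairs with $\Sigma_{ij}\ne\emptyset$ is connected. Let $\mathcal R_i$ be the closure of the set of normalized rows

$$\rho=(-Q_{ij}/Q_{ii})_{j\ne i},\qquad Q\in\mathcal K,\ Q_{ii}>0 .$$

The *gains* are $g^s_{ij}=\sup\{s\rho_j:\rho\in\mathcal R_i\}$. Thus $s\in\Sigma_{ij}$ if and only if $g_{ij}^s>0$.

**Lemma 3.1.** Suppose that $\mathcal K$ contains a positive definite matrix. Let $i,j,k$ be distinct, and let $\rho\in\mathcal R_i$.

a) Replacing $\rho_j$ by $0$ gives an element of $\mathcal R_i$.

b) If $\gamma$ is the $k$-th coordinate of an element of $\mathcal R_j$, then replacing $(\rho_j,\rho_k)$ by $(0,\rho_k+\gamma\rho_j)$ gives an element of $\mathcal R_i$.

c) $g^{ss'}_{ik}\ge g^s_{ij}\,g^{s'}_{jk}$, with the convention $0\cdot\infty=0$.

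The operation in b) will be called *moving $j$ to $k$ with factor $\gamma$*.

*Proof.* Eliminating all indices but $j$ from a positive definite matrix shows that $E_j\in\mathcal K$. As $t\to\infty$, $S_j(Q+tE_j)$ tends to $Q$ with row and column $j$ replaced by zeros. So $\mathcal K$ is invariant under such deletions, and a) follows.

For b), it suffices by continuity to treat rows of actual matrices. Let $Q$ have normalized row $\rho$. By deletion, choose $R\in\mathcal K$ supported on $\{j,k\}^2$ with $R_{jj}>0$ and $-R_{jk}/R_{jj}=\gamma$. Row $i$ of $R$ is zero, so

$$\big(S_j(Q+tR)\big)_{il}=Q_{il}-Q_{ij}\frac{Q_{jl}+tR_{jl}}{Q_{jj}+tR_{jj}}\ \longrightarrow\ Q_{il}-Q_{ij}\frac{R_{jl}}{R_{jj}} .$$

The limit is $0$ for $l=j$, is $Q_{ik}+\gamma Q_{ij}$ for $l=k$, and is $Q_{il}$ otherwise. This proves b). For c), delete $\rho_k$ and then move $j$ to $k$. □

### 3.1. One sign determines all signs

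**Theorem 3.1.** Suppose that $\Delta$ has rank at least three and pairwise nonparallel columns. Let $\mathcal K$ be a connected Riccati cone containing a matrix whose kernel is $\ker\Delta$. Then either $\mathcal K\subset\mathcal C_\sigma$ for some $\sigma$, or $\Sigma_{ij}=\{\pm1\}$ for all $i\neq j$.

*Proof.* First, no $\Sigma_{ij}$ is empty. If $i,j,k$ are distinct and $\Sigma_{ik},\Sigma_{kj}\neq\emptyset$, a generic positive combination of two matrices gives $Q\in\mathcal K$ with $Q_{ik}Q_{kj}\ne0$. Then $Q_{ij}\ne(S_kQ)_{ij}$, so one of these numbers is nonzero. The claim follows from connectedness.

Next, suppose that $v_i,v_j,v_k$ are linearly independent. The closure of the set of principal submatrices on $\{i,j,k\}$ is a Riccati cone. It has the same sign sets and contains a positive definite matrix. Lemma 3.1 c) gives

$$\Sigma_{ij}\Sigma_{jk}\subset\Sigma_{ik}, \tag{6}$$

and likewise for every permutation of the indices. Hence the three sets have the same cardinality.

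If instead $v_i,v_j,v_k$ lie in a plane, choose $v_l$ outside that plane. The triples $\{i,j,l\}$ and $\{i,k,l\}$ are independent, so $|\Sigma_{ij}|=|\Sigma_{il}|=|\Sigma_{ik}|$. Thus all the sign sets have the same cardinality.

If this cardinality is two, the proof is complete. Otherwise write $\Sigma_{ij}=\{s_{ij}\}$. By (6), $s_{ij}s_{jk}=s_{ik}$ for independent triples. For a planar triple, with $l$ as above,

$$s_{ij}s_{jk}=(s_{il}s_{lj})(s_{jl}s_{lk})=s_{il}s_{lk}=s_{ik}.$$

Put $\sigma_1=1$ and $\sigma_i=s_{1i}$ for $i\neq 1$. Then $s_{ij}=\sigma_i\sigma_j$, which means that $\mathcal K\subset\mathcal C_\sigma$. □

### 3.2. Bounded gains force dominance

**Theorem 3.2.** Let $m\ge3$. Let $\mathcal K$ be a Riccati cone containing a positive definite matrix, with $\Sigma_{ij}=\{\pm1\}$ for all $i\ne j$. Then one of the following holds.

a) For every $i$ and every $z\notin\mathbb Re_i$, the number $(Qz)_i$ takes both signs as $Q$ ranges over $\mathcal K$.

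b) For every $k$ there is $d$ such that all rows other than $k$ of all matrices in $\mathcal K$ are $d$-dominant. Moreover, a matrix $Q\in\mathcal K$ is dominant if there are $k\neq l$ such that no row of $Q$ has nonzero entries in both columns $k$ and $l$.

*Proof.* All gains are positive. By Lemma 3.1 c), if $g_{ij}^s=\infty$, then $g_{ik}^\pm=g_{kj}^\pm=\infty$ for every third index $k$. Repeating this argument shows that all gains are infinite.

In that case, let $z_j\ne0$ with $j\ne i$. The set $\mathcal R_i$ contains vectors supported on $j$ that are arbitrarily large, of either sign. Since $(Qz)_i=Q_{ii}(z_i-\sum_{l\neq i}\rho_lz_l)$, a) holds.

Now suppose that all gains are finite. Then each $\mathcal R_i$ is compact and the gains are attained. Fix $k$, and put $d^k_j=g^+_{jk}+g^-_{jk}$ for $j\ne k$.

Take $i\ne k$, $\rho\in\mathcal R_i$ and a sign $s$. Delete $\rho_k$ if $s\rho_k<0$. Then move each $j\ne i,k$ to $k$ with factor $s_jg^{s_j}_{jk}$, where $s_j=s\operatorname{sgn}\rho_j$ and $\operatorname{sgn}0=1$. This gives

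$$g^s_{ik}\ge(s\rho_k)^++\sum_{j\ne i,k}|\rho_j|\,g^{s_j}_{jk}. \tag{7}$$

Adding the inequalities for the two signs yields

$$d^k_i\ge|\rho_k|+\sum_{j\ne i,k}|\rho_j|\,d^k_j .$$

With the weight $1$ at index $k$, this is the first assertion of b). Rows with zero diagonal entry vanish and are trivially dominant.

For the second assertion, put

$$A=g^+_{kl}g^+_{lk},\quad B=g^-_{kl}g^-_{lk},\quad p=g^+_{kl}g^-_{lk},\quad q=g^-_{kl}g^+_{lk},\quad \theta=\max\{p,q\}.$$

Let $\rho$ be a normalized row $i\ne k$ of the given matrix $Q$, with $\rho_k\ne0$. By hypothesis, $i\ne l$ and $\rho_l=0$. When $s\rho_k<0$, instead of deleting $\rho_k$ one can move $k$ to $l$ and then $l$ to $k$, with total factor $-\theta$. This adds $\theta|\rho_k|$ to the right side of (7) for that sign.

Therefore, with $d^k_k=1+\theta$, all rows of $Q$ other than $k$ are $d^k$-dominant. Symmetrically, with $d_l^l=1+\theta$, all rows other than $l$ are $d^l$-dominant.

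For a third index $j$, two applications of Lemma 3.1 c) give $g^+_{kj}\ge g^s_{kl}g^s_{lk}g^+_{kj}$. Hence $A,B\le1$, and so $A+B\le1+AB=1+pq$. It follows that

$$d^l_k\,d^k_l=A+B+p+q\le(1+p)(1+q)\le(1+\theta)^2 .$$

Thus there is $t>0$ with $td^l_k\le d^k_k$ and $d^k_l\le td^l_l$. Let $d=\min\{d^k,td^l\}$, taken coordinatewise. At each index $i$, the minimum is attained by a weight vector for which row $i$ is dominant. Lowering the other weights preserves that inequality, so $Q\in\mathcal D_d$. □

## 4. MONOTONE OPTIMAL POLICIES OF DISCOUNTED MCPs

### 4.1. Conditions on the holding cost

The *interaction graph* has vertices $1,\dots,m$. It joins $i$ and $j$ when $H_{ij}$ is not identically zero.

**Assumption 4.1.**

a) If $H(y)z=0$ for all $y$, then $\Delta z=0$.

b) The interaction graph is connected.

c) The columns of $\Delta$ are pairwise nonparallel, and $\operatorname{rank}\Delta\ge3$.

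Part a) excludes directions in the range of $\Delta$ along which $L$ is everywhere affine. Individual Hessians may be singular.

**Condition 1. (C1)** There is $\sigma$ such that $H(y)\in\mathcal C_\sigma$ for all $y$. Equivalently, $z\mapsto L(y+\sum_j\sigma_jz_jv_j)$ is submodular for every $y$.

**Condition 2. (C2)** There is $d$ such that $H(y)\in\mathcal D_d$ for all $y$.

### 4.2. Main results

The results of this subsection are proved in Section 6.

**Theorem 4.1.** Suppose that Assumption 4.1 holds.

a) Under C1, in every model, $\sigma_i\sigma_jf_i$ is increasing along $v_j$ for all $i\ne j$.

b) If C1 fails, then for every $\alpha$ sufficiently close to $1$ there is a simple model with discount factor $\alpha$ in which, for all $i\ne j$, $f_i$ is not monotone along $v_j$.

In particular, C1 holds as soon as there is one pair $i\neq j$ such that $f_i$ is monotone along $v_j$ in every model. The sense of the monotonicity may depend on the model.

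**Theorem 4.2.** Suppose that Assumption 4.1 holds and that the columns of $\Delta$ are linearly independent.

a) Under C2, in every model, $f_i$ is decreasing along $\Delta z$ whenever $z_i/d_i\ge\max_j|z_j|/d_j$.

b) Suppose that, for some $i$ and some $z\notin\mathbb Re_i$, $f_i$ is monotone along $\Delta z$ in every model. Then for every $y$ and $k$ there is $d$ such that all rows of $H(y)$ other than $k$ are $d$-dominant. If the interaction graph has diameter at least three, every $H(y)$ is dominant.

**Corollary 4.1.** Under the hypotheses of Theorem 4.2, let $L$ be quadratic and let the interaction graph have diameter at least three. The following are equivalent.

i) There are $i$ and $z\notin\mathbb Re_i$ such that $f_i$ is monotone along $\Delta z$ in every model.

ii) The constant matrix $H$ is dominant.

iii) There is $d\in(0,\infty)^m$ such that all the $f_i$ are decreasing along $\Delta d$ in every model.

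The last result describes exactly how far the decreasing policies of [10, Theorem 4.1] extend, in the robust sense, to the multiproduct system (1).

**Corollary 4.2.** Let $\Delta=I$, and suppose only Assumption 4.1 a). The optimal policy is decreasing for the componentwise order in every model if and only if $L$ is a sum of supermodular functions of disjoint groups of at most two coordinates.

## 5. EXAMPLES

**Example 5.1.** *Substitutable products.* Let $n\ge3$, $\Delta=I$, $b>0$, and

$$L(y)=\tfrac12|y|^2+\tfrac b2(y_1+\dots+y_n)^2 .$$

This cost is $M^\natural$-convex. In the one-period problem with smooth control costs satisfying $r_j''>0$, the minimizer has Jacobian $-D(H^{-1}+D)^{-1}$, where $D_{jj}=1/r_j''$. All entries are nonpositive, because $H^{-1}+D$ is a nonsingular M-matrix. So the one-period policy is decreasing.

Nevertheless C1 fails, since three signs cannot be pairwise opposite. By Theorem 4.1, however small $b$ is, there is a discounted model in which no order quantity is monotone in the stock of any other product.

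If $n\ge4$ and $b>1/(n-3)$, more is true. The principal submatrices of order $n-1$ are not dominant, as the row with least weight shows. By Theorem 4.2, $f_i$ is robustly monotone along no direction except the multiples of $e_i$. Thus no linear change of state variables makes the policy robustly monotone.

**Example 5.2.** *A ring of products.* Let $n\ge7$ be odd, let $\Delta=I$, and put

$$L(y)=\tfrac12|y|^2+b\sum_k y_ky_{k+1},\qquad 0<b<\frac1{2\cos(\pi/n)},$$

with indices modulo $n$. The Hessian is positive definite, and the interaction graph has diameter at least three. C1 fails because the ring is odd. Hence no cross effect is robustly monotone, even between neighbours.

The Hessian is dominant exactly when $b\le1/2$, as one sees by summing the row inequalities. By Corollary 4.1, this threshold is sharp. For $b\le1/2$, every $f_i$ is robustly decreasing along $(1,\dots,1)$. For $b>1/2$, no $f_i$ is robustly monotone along a direction other than its own.

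**Example 5.3.** *Rank three is needed.* Let $L(y)=|y|^2/2$ on $\mathbb R^2$, with control directions $(1,0)$, $(0,1)$, $(1,1)$ and $(1,2)$. C1 fails, because $H_{13}$, $H_{14}$ and $H_{34}$ are positive.

The matrices $\Delta^\top P\Delta$ with $P\succeq0$ and $P_{12}\le0$ form a Riccati cone. Indeed, eliminating index $k$ replaces $P$ by a nonnegative multiple of $uu^\top$ with $u\perp v_k$, and then $u_1u_2\le0$. By Proposition 6.1 below, $f_1$ is increasing along $v_2$ in every model.

## 6. PROOFS OF THE MAIN RESULTS

### 6.1. Invariant cones give monotone policies

**Proposition 6.1.** Let $\mathcal C$ be a Riccati cone containing every $H(y)$. If $(Qz)_i\ge0$ for all $Q\in\mathcal C$, then $f_i$ is decreasing along $\Delta z$ in every model.

*Proof.* Let $\mathcal F$ consist of the finite, nonnegative, convex functions $U$ such that $\Delta^\top\nabla^2(U*\chi)\Delta$ takes values in $\mathcal C$ for every smooth, compactly supported probability density $\chi$. This class contains $L$. It is closed under nonnegative combinations, finite-valued averages of translates, and finite pointwise limits.

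For a control cost $r$, put $TU(x)=\min_t\{r(t)+U(x+tv_k)\}$. We claim that $T$ preserves $\mathcal F$.

If $U$ and $r$ are $C^2$ and $r''>0$, the implicit function theorem shows that $TU$ is $C^2$. Its matrix $\Delta^\top\nabla^2(TU)\Delta$ is $\Phi_{E_k/r''}(\Delta^\top\nabla^2U\Delta)$, evaluated at the minimizer, and so lies in $\mathcal C$.

For general $U$ and finite $r$, mollify both functions and add $\varepsilon t^2$ to $r$. The minimizers stay bounded, so the minima converge. For general $r$, use its Moreau envelopes, which increase to $r$ and have compact sublevel sets. The minima again converge, and the claim follows.

Value iteration now gives $V,G\in\mathcal F$. Add $\varepsilon|a|^2$ to the objective in (3), leaving $G$ unchanged. The new minimum $V^\varepsilon$ belongs to $\mathcal F$ and is differentiable. Hence $v_i\cdot\nabla V^\varepsilon$ is increasing along $\Delta z$.

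As in (4), the unique minimizer satisfies

$$f_i^\varepsilon(x)=(\partial r_i+2\varepsilon\,\mathrm{id})^{-1}\big(-v_i\cdot\nabla V^\varepsilon(x)\big),$$

so it is decreasing along $\Delta z$. As $\varepsilon\downarrow0$, $f^\varepsilon(x)$ tends to the least-norm minimizer $f(x)$. □

### 6.2. Riccati cones and scenario trees

In this subsection and the next, only Assumption 4.1 a) is used. Choose points $\bar y_1,\dots,\bar y_K$ such that:

- $\sum_kH(\bar y_k)$ has kernel $\ker\Delta$;
- every strict sign taken by an off-diagonal entry of $H(\cdot)$ is taken by that entry at one of these points.

For any $\bar y_0\in\mathbb R^n$, let $\mathcal K(\bar y_0)$ be the smallest Riccati cone containing the *generators*

$$H(\bar y_0),\qquad H(\bar y_0)+\frac{H(\bar y_k)}{K+1}\quad(k=1,\dots,K).$$

The sum of the generators has kernel $\ker\Delta$. Every edge $ij$ of the interaction graph has $\Sigma_{ij}\ne\emptyset$ in this cone.

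A *scheme* consists of a finite alphabet with probabilities $\mu_\ell>0$ and displacements $\Xi_\ell\in\mathbb R^n$, together with finitely many finite trees of words over that alphabet. Different letters may have the same displacement. Each inner node $w$ has all the children $w\ell$ and carries a nonnegative diagonal matrix $D_w$.

The *position* $Y_w$ is $\bar y_0$ plus the sum of the displacements of the letters of $w$. Put $Q_w=0$ at the leaves, and at the inner nodes put

$$Q_w=\Phi_{D_w}\Big(H(Y_w)+\alpha\sum_\ell\mu_\ell Q_{w\ell}\Big). \tag{8}$$

**Lemma 6.1.** Suppose that $Q^\nu\in\mathcal K(\bar y_0)$ and $(Q^\nu z^\nu)_{i_\nu}>0$ for $\nu=1,\dots,N$. For every $\alpha$ sufficiently close to $1$, there is a scheme with $N$ trees whose root matrices satisfy the same inequalities. The matrices $D_w$ at the roots can be taken positive definite.

*Proof.* Put $\beta=1-\alpha<1/K$. Let the displacement $\Xi_0=0$ have probability $p_0=1-K\beta$, and let $\Xi_k=\bar y_k-\bar y_0$ have probability $p_k=\beta$ for $k\geq1$. Let $\mathcal A_\alpha(y)$, $y\in\mathbb R^n$, be the smallest sets that contain $0$ and obey the rule

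$$\Phi_D\Big(H(y)+\alpha\sum_{k=0}^Kp_kQ_k\Big)\in\mathcal A_\alpha(y)\quad\text{whenever } Q_k\in\operatorname{conv}\mathcal A_\alpha(y+\Xi_k). \tag{9}$$

Any finite collection of elements of $\mathcal A_\alpha(\bar y_0)$ consists of root matrices of one scheme. Indeed, only finitely many convex combinations occur in their construction. Represent each by a partition of $[0,1]$ into intervals, and take a common refinement. The letters are the pairs consisting of an index $k$ and a cell, with probability $p_k$ times the length of the cell.

Define

$$\mathcal A=\{Q:\operatorname{dist}(Q,\mathcal A_\alpha(\bar y_0))\to0\text{ as }\alpha\uparrow1\}.$$

Iterating (9) at $\bar y_k$, with $D=0$ and $Q_1=\dots=Q_K=0$, shows that $H(\bar y_k)/(1-\alpha p_0)$ is in the closure of $\mathcal A_\alpha(\bar y_k)$. Furthermore,

$$\frac{\alpha p_k}{1-\alpha p_0}=\frac{\alpha}{1+\alpha K}\longrightarrow\frac1{K+1},\qquad\alpha p_0\longrightarrow1 .$$

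Applying (9) at $\bar y_0$ therefore gives, for every generator $\widehat H$ and every $D$,

$$Q,Q'\in\mathcal A\ \Longrightarrow\ \Phi_D\big(\widehat H+\tfrac12(Q+Q')\big)\in\mathcal A. \tag{10}$$

Now let

$$\mathcal A_\infty=\{Q:\operatorname{dist}(Q,t^{-1}\mathcal A)\to0\text{ as }t\to\infty\}.$$

This is a closed cone. By (10), all nonnegative integer multiples of a generator belong to $\mathcal A$, so the generators belong to $\mathcal A_\infty$.

Suppose $Q_t/t\to Q$ and $Q_t'/t\to Q'$, with $Q_t,Q_t'\in\mathcal A$. By (2),

$$t^{-1}\Phi_{D/t}\big(\widehat H+\tfrac12(Q_t+Q_t')\big)\longrightarrow\Phi_D\big(\tfrac12(Q+Q')\big).$$

Together with (10), this shows that $\mathcal A_\infty$ is a Riccati cone. Hence it contains $\mathcal K(\bar y_0)$.

Each of the given strict inequalities is therefore satisfied by an element of $\mathcal A$, and so by an element of $\mathcal A_\alpha(\bar y_0)$ for all $\alpha$ near $1$. A small perturbation makes the matrices $D_w$ at the roots positive definite. □

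### 6.3. Realization in a stationary model

A scheme assigns a separate matrix $D_w$ to each history, whereas a model has only one response function for each control. The next proof makes the prices at all nodes distinct. The slope of each response function can then be prescribed node by node.

**Proposition 6.2.** Under the hypotheses of Lemma 6.1, for every $\alpha$ sufficiently close to $1$ there are a simple model with discount factor $\alpha$, points $x^\nu$ and a number $\delta>0$ such that

$$f_{i_\nu}(x^\nu+\delta\Delta z^\nu)<f_{i_\nu}(x^\nu),\qquad\nu=1,\dots,N .$$

*Proof.* Fix $\alpha$ and a scheme given by Lemma 6.1. At the leaves put $D_w=\Lambda I$. A large $\Lambda$ and a small $\tau\in(0,1/2)$ are chosen first, as specified in Step 4. The parameters $\varepsilon,\eta,h,\delta$ are then chosen sufficiently small, in that order.

The *type* of a node $w$ records its tree $\nu$ and the number $\kappa_\ell(w)$ of occurrences of each letter.

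*Step 1. Separation of the types.* Given vectors $\zeta_\ell,\zeta^\nu\in\mathbb R^n$, let the noise have the following atoms:

- for each $\ell$, a *regular* atom $\Xi_\ell+\varepsilon\zeta_\ell$, with probability $(1-2\tau)\mu_\ell$;
- for each $\ell$, the atom $\Xi_\ell-\varepsilon(1-2\tau)\zeta_\ell/\tau$, with probability $\tau\mu_\ell$;
- the finitely many atoms $\bar y_k-Y_w$, $k\geq1$, which share the remaining probability $\tau$ equally.

Put $x^\nu=\bar y_0+\varepsilon\zeta^\nu$. In any simple model with this noise, let $x_w$ be the state reached from $x^\nu$ under the optimal policy when the regular atoms spelled by $w$ occur. The *prices at $w$* are the numbers $\pi_j(x_w)$.

Begin with $\varphi=0$, so that no control is exerted. The value function is

$$V_\varepsilon(x)=\sum_t\alpha^t\,\mathrm EL(x+\xi_0+\dots+\xi_{t-1}),$$

which is $C^2$. Let $P$ be its Hessian when $\varepsilon=0$. Because of the atoms of the third kind, $P(Y_w)$ dominates a positive multiple of $\sum_k\nabla^2L(\bar y_k)$. Hence $v_j^\top P(Y_w)v_j>0$ for all $j$ and $w$.

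The perturbation of the noise has mean zero given the unperturbed atom. By dominated convergence, for fixed $Y$ and $\omega$,

$$\nabla V_\varepsilon(Y+\varepsilon\omega)=\nabla V_0(Y)+\varepsilon P(Y)\omega+o(\varepsilon). \tag{11}$$

Here $x_w=Y_w+\varepsilon\omega_w$, with $\omega_w=\zeta^\nu+\sum_\ell\kappa_\ell(w)\zeta_\ell$.

For nodes $w,w'$ of different types, the linear form

$$\zeta\mapsto v_j^\top P(Y_w)\omega_w-v_j^\top P(Y_{w'})\omega_{w'}$$

is nonzero. Indeed, if the trees differ or $P(Y_w)v_j\ne P(Y_{w'})v_j$, it depends on some $\zeta^\nu$. Otherwise it depends on a $\zeta_\ell$ with $\kappa_\ell(w)\ne\kappa_\ell(w')$.

Choose $\zeta$ outside the finitely many kernels of these forms. By (11), for small $\varepsilon>0$ and each $j$, nodes of different types have different $j$-th prices. Fix such an $\varepsilon$. Denote the resulting states and price vectors by $X_w$ and $p_w$; they depend only on the type. Put $P_w=\nabla^2V_\varepsilon(X_w)$. For small $\varepsilon$ we still have $v_j^\top P_wv_j>0$.

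*Step 2. Separation of all the nodes.* Choose response functions $\psi_j$ that are constant near each number $p_{w,j}$. For each $j$, the values on these flat pieces can be any strictly increasing sequence, so they range over an open set.

Use $\varphi=\eta\psi$. By Lemma 2.3, for small $\eta$ the prices at all nodes remain inside their flat pieces. Thus

$$x_w=X_w+\eta\Delta\sum_{u\prec w}\psi(p_u),$$

where $u$ ranges over the proper prefixes of $w$.

Let $w\ne w'$ have the same type. Then $x_w-x_{w'}=\eta\Delta b$, where

$$b=\sum_{u\prec w}\psi(p_u)-\sum_{u\prec w'}\psi(p_u).$$

The types of the prefixes determine a word, so the two sums run over different sets of types. By Step 1, $b_j$ is a nonzero linear form in the values of $\psi_j$. The other coordinates of $b$ do not involve these values. Since $v_j^\top P_wv_j>0$, the linear form $v_j^\top P_w\Delta b$ is nonzero. Choose $\psi$ so that none of these finitely many forms vanishes.

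We claim that, as $\eta\downarrow0$,

$$\nabla V(x_w)-\nabla V(x_{w'})=\eta P_w\Delta b+o(\eta). \tag{12}$$

Run the optimal trajectories from the two states with the same noise. By (5), the policy is $O(\eta)$-Lipschitz. Hence the difference of the two vectors $y_t$ differs from $\eta\Delta b$ by at most

$$\big((1+C\eta)^{t+1}-1\big)\eta|\Delta b| .$$

For each $t$, both vectors tend to the uncontrolled state started from $X_w$. Subtract the two series in (5) and divide by $\eta$. Dominated convergence applies, because $\nabla^2L$ is bounded and $\alpha(1+C\eta)\le(1+\alpha)/2$ for small $\eta$. This proves (12).

Consequently, for small $\eta$ and each $j$, the $j$-th prices at all nodes are distinct. Fix such an $\eta$, write $\varphi^0=\eta\psi$, and call these prices $q_{w,j}$. Choose $\varrho>0$ so that, for each $j$, the intervals $[q_{w,j}-2\varrho,q_{w,j}+2\varrho]$ are disjoint and $\varphi^0_j$ is constant on each of them.

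*Step 3. Prescription of the slopes.* Let $\mathcal B=\prod_{w,j}[q_{w,j}-\varrho,q_{w,j}+\varrho]$. For $\theta\in\mathcal B$ and $0<h<\varrho$, define

$$\varphi_j^\theta(p)=\varphi_j^0(p)+\sum_w(D_w)_{jj}\min\{(p-\theta_{w,j}+h)^+,\,2h\}.$$

These are response functions. They depend continuously on $\theta$ in the supremum norm, and they tend to $\varphi^0$ as $h\downarrow0$, uniformly in $\theta$.

By Lemma 2.3 and induction along the trees, for small $h$ the map from $\theta$ to the array of prices at the nodes is a continuous map of $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. Take the corresponding model. In it, $\varphi_j$ is affine with slope $(D_w)_{jj}$ near the $j$-th price at $w$, for every $j$ and $w$.

*Step 4. The response of the optimal policy.* Replace $x^\nu$ by $x^\nu+\delta\Delta z^\nu$, and denote the new node states by $x_w'$. For small $\delta$, all prices stay in the affine pieces just constructed. Put

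$$\gamma_w=\Delta^\top\big(\nabla V(x'_w)-\nabla V(x_w)\big).$$

The action at $w$ changes by $-D_w\gamma_w$. Hence $x_w'-x_w=\Delta z_w$, where $z_w=\delta z^\nu$ at the root and

$$z_{w\ell}=b_w:=z_w-D_w\gamma_w .$$

If a convex function $U$ has an $M_\alpha$-Lipschitz gradient, then $\nabla U(y')-\nabla U(y)=B(y'-y)$ for some symmetric $B$ with $0\preceq B\preceq M_\alpha I$. To see this, integrate the Hessians of mollifications along the segment and take a convergent subsequence.

At a leaf, apply this fact to $G$. By (4), $\gamma_w=B_wb_w$ with $B_w\succeq0$. Thus $\gamma_w=\widetilde Q_wz_w$, where $\widetilde Q_w=\Phi_{\Lambda I}(B_w)$ has norm at most $1/\Lambda$ by (2).

At an inner node, (4) gives

$$\gamma_w=(\widetilde H_w+R_w)b_w+\alpha(1-2\tau)\sum_\ell\mu_\ell\gamma_{w\ell}.$$

Here $\widetilde H_w$ is the average of $H$ over the segment joining the two post-decision states. The matrix $R_w$ accounts for the nonregular atoms, and $0\preceq R_w\preceq2\tau M_\alpha\Delta^\top\Delta$. Backward induction yields $\gamma_w=\widetilde Q_wz_w$, with

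$$\widetilde Q_w=\Phi_{D_w}\Big(\widetilde H_w+R_w+\alpha(1-2\tau)\sum_\ell\mu_\ell\widetilde Q_{w\ell}\Big).$$

This is a perturbation of the finite recursion (8), whose matrices $D_w$ at the inner nodes were fixed at the outset. By continuity, the strict inequalities at the roots persist if $1/\Lambda$, $\tau$ and all the differences $\widetilde H_w-H(Y_w)$ are below a tolerance that depends only on $\alpha$ and the scheme.

Choose $\Lambda$ and $\tau$ accordingly. The post-decision states are as close to $Y_w$ as desired when $\varepsilon,\eta,h,\delta$ are small, so the remaining requirement can also be met. At the root $w$ of tree $\nu$, with $i=i_\nu$,

$$f_i(x^\nu+\delta\Delta z^\nu)-f_i(x^\nu)=-\delta\,(D_w)_{ii}\,(\widetilde Q_wz^\nu)_i<0 .\qquad\square$$

### 6.4. Completion of the proofs

*Proof of Theorem 4.1.* Part a) follows from Lemma 2.1 and Proposition 6.1, with $\mathcal C=\mathcal C_\sigma$ and $z=-\sigma_i\sigma_je_j$.

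Suppose that C1 fails. We first find $\bar y_0$ such that $\mathcal K(\bar y_0)$ lies in no $\mathcal C_\sigma$.

If some off-diagonal entry of $H(\cdot)$ takes both signs, choose $\bar y_0$ where that entry vanishes. The generators then exhibit both signs in that entry.

Otherwise every off-diagonal entry has a constant weak sign, and any $\bar y_0$ will do. Indeed, each entry that is not identically zero has its strict sign in some generator. An inclusion $\mathcal K(\bar y_0)\subset\mathcal C_\sigma$ would therefore imply C1.

Theorem 3.1 now shows that every off-diagonal entry takes both signs on $\mathcal K(\bar y_0)$. Apply Proposition 6.2 simultaneously to all pairs $i\ne j$, with both $z=e_j$ and $z=-e_j$. In the resulting model, each $f_i$ strictly decreases somewhere along $v_j$ and strictly increases somewhere along $v_j$. □

*Proof of Theorem 4.2.* Part a) follows from Proposition 6.1 with $\mathcal C=\mathcal D_d$.

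For b), fix $y$. The cone $\mathcal K(y)$ is connected and contains both $H(y)$ and a positive definite matrix. If it lies in some $\mathcal C_\sigma$, then $H(y)$ is dominant by Lemma 2.1.

Otherwise Theorem 3.1 shows that Theorem 3.2 applies. Its alternative a) is impossible, since Proposition 6.2, applied to $z$ and $-z$, would give a model in which $f_i$ is not monotone along $\Delta z$. So alternative b) holds. If $k$ and $l$ are at distance at least three in the interaction graph, no row of $H(y)$ has nonzero entries in both columns $k$ and $l$. Hence $H(y)$ is dominant in that case. □

*Proof of Corollary 4.1.* Theorem 4.2 b) shows that i) implies ii). Theorem 4.2 a), with $z=d$, shows that ii) implies iii). Clearly iii) implies i). □

*Proof of Corollary 4.2.* The stated form of $L$ means that the Hessians are entrywise nonnegative and block diagonal, for a fixed partition into blocks of size at most two. The positive semidefinite matrices with these properties form a Riccati cone. Proposition 6.1, with $z=e_j$, gives sufficiency.

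Conversely, suppose that $f$ is decreasing in every model. By Proposition 6.2 with $z=-e_j$, all matrices in all the cones $\mathcal K(y)$ are entrywise nonnegative. In particular, so are the Hessians.

If a vertex $j$ of the interaction graph had two neighbours $i$ and $k$, then $-1\in\Sigma_{ij}\cap\Sigma_{jk}$. Lemma 3.1 c) would give $+1\in\Sigma_{ik}$, that is, a matrix with a negative entry. Hence every component of the graph has at most two vertices. □

## 7. REMARKS ON THE SCOPE OF THE RESULTS

**Remark 7.1.** The counterexamples do not depend on the noise having atoms. Add to $\xi$ an independent centred vector with a density and with second moment $\varepsilon^2$. Jensen's inequality and value iteration show that the new value function $V'$ satisfies

$$0\le V'-V\le\frac{\alpha M_\alpha\varepsilon^2}{2(1-\alpha)}.$$

Hence the gradients converge as $\varepsilon\downarrow0$, and so do the policies $\varphi\circ\pi$. The finitely many strict inequalities persist for small $\varepsilon$. The transition law is then strongly continuous, as required in [10].

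**Remark 7.2.** Let $L$ be quadratic and satisfy Assumption 4.1 a). Then $\mathcal K(y)$ is the smallest Riccati cone containing $H$. Propositions 6.1 and 6.2 give an exact criterion for every $\Delta$ and $z$: $f_i$ is decreasing along $\Delta z$ in every model if and only if $(Qz)_i\ge0$ on that cone.

**Remark 7.3.** The necessity statements keep $L$ fixed and vary the noise and the convex control costs, and they use discount factors close to $1$. They do not exclude monotone policies for a fixed small discount factor or for special control costs. For example, the linear regulator has an affine optimal policy, and myopic policies are optimal in the setting of [12].

## 8. CONCLUSIONS

For the additive convex models studied here, and under Assumption 4.1, submodularity up to signs is an exhaustive condition for robust monotone cross effects. It cannot be weakened even if only one pair of controls is of interest. For independent controls, robust monotonicity along other directions in their span requires diagonal dominance, in the sense of Theorem 4.2.

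The second result is not a full characterization. For interaction graphs of diameter at most two, we do not know whether the exceptional row can be removed. For nonquadratic costs, the necessary weights may depend on the point, whereas C2 uses common weights. Nonsmooth holding costs, general state matrices and the average cost criterion are not covered.

## REFERENCES

[1] S. Athey: Monotone comparative statics under uncertainty. Quart. J. Econom. *117* (2002), 187–223.

[2] L. Bassett, J. Maybee, and J. Quirk: Qualitative economics and the scope of the correspondence principle. Econometrica *36* (1968), 544–563.

[3] D. Carlson and T. L. Markham: Schur complements of diagonally dominant matrices. Czechoslovak Math. J. *29* (1979), 246–251.

[4] D. Chazan and W. Miranker: Chaotic relaxation. Linear Algebra Appl. *2* (1969), 199–222.

[5] X. Chen, P. Hu, and S. He: Preservation of supermodularity in parametric optimization problems with nonlattice structures. Oper. Res. *61* (2013), 1166–1173.

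[6] X. Chen and M. Li: $M^\natural$-convexity and its applications in operations. Oper. Res. *69* (2021), 1396–1408.

[7] X. Chen, D. Z. Long, and J. Qi: Preservation of supermodularity in parametric optimization: necessary and sufficient conditions on constraint structures. Oper. Res. *69* (2021), 1–12.

[8] E. Dekel, J. K.-H. Quah, and L. Sinander: Comparative statics with adjustment costs and the le Chatelier principle. arXiv:2206.00347.

[9] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk: Average cost Markov decision processes with weakly continuous transition probabilities. Math. Oper. Res. *37* (2012), 591–607.

[10] R. M. Flores-Hernández and R. Montes-de-Oca: Monotonicity of minimizers in optimization problems with applications to Markov control processes. Kybernetika *43* (2007), 347–368.

[11] B. Hajek: Optimal control of two interacting service stations. IEEE Trans. Automat. Control *29* (1984), 491–499.

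[12] E. Ignall and A. F. Veinott, Jr.: Optimality of myopic inventory policies for several substitute products. Management Sci. *15* (1969), 284–304.

[13] G. Koole: Monotonicity in Markov reward and decision chains: theory and applications. Found. Trends Stoch. Syst. *1* (2006), 1–76.

[14] P. Milgrom and C. Shannon: Monotone comparative statics. Econometrica *62* (1994), 157–180.

[15] K. Murota: Discrete Convex Analysis. SIAM, Philadelphia 2003.

[16] D. M. Topkis: Minimizing a submodular function on a lattice. Oper. Res. *26* (1978), 305–321.

[17] M. H. Veatch and L. M. Wein: Monotone control of queueing networks. Queueing Systems *12* (1992), 391–408.

[18] R. R. Weber and S. Stidham: Optimal control of service rates in networks of queues. Adv. in Appl. Probab. *19* (1987), 202–218.

[19] P. Zipkin: On the structure of lost-sales inventory models. Oper. Res. *56* (2008), 937–944.
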